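# Uniform Approximation, with Delay, by a Feedback Loop Containing a Fixed Number of Linear Filters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study discrete-time causal time-invariant maps with bounded $d$-component inputs, and we ask how many scalar linear filters are needed to approximate them uniformly. The approximating structure is a feedback loop made of finite-impulse-response filters and one continuous memoryless map. It runs at the sampling rate of the input and may deliver its output $\Delta$ steps late. For inputs in a cube and continuous maps of memory $m\ge1$, we show that the worst-case number of filters is $d\max\{1,m/(\Delta+1)\}$, to within an absolute constant factor. Consequently, every continuous approximately-finite-memory map can be approximated arbitrarily well, with a delay depending on the map and the accuracy, using a number of filters that depends only on $d$. Exact arithmetic is assumed, and no bound is placed on the gains or on the complexity of the memoryless map.

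## 1. INTRODUCTION

A standard way to approximate a nonlinear system is to pass its input through a bank of filters and apply a memoryless map to their outputs [2], [3]. In [1] the families of filters for which this succeeds are characterized by a separation condition. The size of the bank is left open there, with the remark that simple nonlinear preprocessing can sometimes reduce the complexity greatly. We ask how far the number of filters can be reduced when linear filters and memoryless maps may be interconnected freely.

In the discrete-time universality theorems known to us, this number grows with the memory or with the accuracy. That is so for parallel cascades [4], for temporal convolutional networks [6], and for state-space models based on Kolmogorov's theorem [7]. Deep convolutional networks can have boundedly many channels in each layer [8], [9], but then the number of layers grows.

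Here we use the general feedback structure of block-oriented modeling, the linear fractional representation surveyed in [5]. If the output is required without delay, no interconnection improves on the tapped delay line in the worst case. If a delay comparable to the memory is accepted, a bounded number of filters per input component is enough, however long the memory and however small the error. We also find the order of the required number for every intermediate delay.

The difficulty is that a fixed structure performs only boundedly many nonlinear operations per sample. It must therefore evaluate an arbitrary continuous map of $M$ variables in $O(M)$ operations, whereas Kolmogorov's formula [10] has on the order of $M^2$ terms. We deal with this by means of a separation property: a short, cheaply computed summary of the input, together with a few linear measurements, determines the whole input for most choices of those measurements.

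Several known ideas are used:

- the staggered grids of Kolmogorov and Ostrand [10], [11], and the category and duality methods of superposition theory [12], [13];
- codes on graphs and recursive linear-size constructions [14];
- the removal of correlation by conditioning [15];
- the monotone expanders of Bourgain and Yehudayoff [16];
- Bluestein's convolution identity [17];
- lower bounds from the Borsuk–Ulam theorem, as in [18].

The results are stated in Section 2.2, after the preliminaries, and their limitations are discussed in Section 2.6.

## 2. APPROXIMATION USING FEW FILTERS

### 2.1. Preliminaries

Let $C=[-1,1]^d$, and let $S$ be the set of maps from $\mathbb Z_+=\{0,1,\dots\}$ to $C$. All signals are zero at negative times. On $\mathbb R^M$ we use the maximum norm. Let $\mathcal G_m$ be the set of maps
$$(Gs)(n)=f(s(n),\dots,s(n-m)),$$
with $f$ real, continuous, and zero at the origin.

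A *$k$-filter network* is a system
$$z_i(n)=\sum_{p\ge1}a_i(p)\,w_i(n-p)\quad(1\le i\le k),\qquad (w(n),y(n))=N(s(n),z(n)).\tag{1}$$
Each $a_i$ is a finitely supported real sequence, and $N:\mathbb R^{d+k}\to\mathbb R^{k+1}$ is continuous with $N(0)=0$. The recursion has a unique solution, and $s\mapsto y$ is causal and time-invariant in the sense of [1].

Let $K(d,m,\Delta)$ be the least $k$ such that, for each $G\in\mathcal G_m$ and each $\epsilon>0$, some $k$-filter network satisfies
$$|y(n+\Delta)-(Gs)(n)|<\epsilon,\qquad n\in\mathbb Z_+,\ s\in S.\tag{2}$$

Continuous maps on closed sets are extended by Tietze's theorem without comment. When several maps in a finite composition are replaced by continuous approximants, we replace them from last to first and use uniform continuity on compact sets.

We need the following theorem of [16]. *There are constants $d_0$ and $b_0>0$ such that, for every sufficiently large $V=\{1,\dots,|V|\}$, there are strictly increasing partial maps $\psi_1,\dots,\psi_{d_0}$ of $V$ into itself with $|\bigcup_j\psi_j(A)|\ge(1+b_0)|A|$ whenever $|A|\le|V|/2$.*

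We describe a graph of degree $r$ on $V$ by its *ports* $(v,i)$, $1\le i\le r$, and an involution pairing them. A port may be paired with itself, forming a loop. Let $v_i$ be the vertex of the port paired with $(v,i)$, and let $A_v=\{v_1,\dots,v_r\}$.

Give each vertex a port for each $\psi_j$ and each $\psi_j^{-1}$, using a loop where the map is undefined, and add $2d_0$ more loops. The averaging operator has nonnegative spectrum, and by Cheeger's inequality its spectral gap is bounded below independently of $V$. Now take a power of this graph. For each $\lambda>0$ we obtain graphs of a fixed degree $r$, as large as we wish, with the following two properties.

First, for vectors $g_v$ in a Hilbert space, with mean $\bar g$ and neighbor averages $\tilde g_v=r^{-1}\sum_i g_{v_i}$,
$$\mathbb E\|\tilde g_v-\bar g\|^2\le\lambda^2\,\mathbb E\|g_v\|^2,\qquad 
\mathbb E\langle g_v,g_{v_i}\rangle\le\|\bar g\|^2+\lambda\,\mathbb E\|g_v\|^2.\tag{3}$$
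Here and below, vertices and ports are chosen uniformly.

Second, each map $v\mapsto v_i$ is a union of strictly increasing partial maps whose number is bounded independently of $V$.

### 2.2. Filters, Memory, and Delay

The main result is as follows.

**Theorem 1:** There is an absolute constant $c$ such that, for all integers $d,m\ge1$ and $\Delta\ge0$,
$$d\max\Big\{1,\frac m{\Delta+1}\Big\}\ \le\ K(d,m,\Delta)\ \le\ c\,d\max\Big\{1,\frac m{\Delta+1}\Big\}.$$

It has the following consequence for the class of maps considered in [1].

**Theorem 2:** Let the inputs take values in any compact subset of $\mathbb R^d$ containing the origin. Let $G$ be causal and time-invariant in the sense of [1], with $(Gs)(n)$ continuous in $s(0),\dots,s(n)$ for each $n$. Suppose that $G$ has approximately-finite memory: setting the samples before time $n-m$ to zero changes $(Gs)(n)$ by an amount tending to zero as $m\to\infty$, uniformly in $s$ and $n$. Then for each $\epsilon>0$ there are a delay $\Delta$ and a network (1) with at most $cd$ filters for which (2) holds.

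*Proof:* Truncation of the memory gives a map within $\epsilon/2$ of $G$. By time-invariance, it has the form $f(s(n),\dots,s(n-m))$ with $m\ge1$, $f$ continuous and $f(0)=0$. Extend $f$ to a cube, rescale, and apply Theorem 1 with $\Delta=m$. ∎

*Proof of the lower bound in Theorem 1:* Write $u=(s(0),\dots,s(m-1))\in[-1,1]^{dm}$. Choose $G\in\mathcal G_m$ so that
$$(Gs)(m)=\sum_{j=1}^{dm}L_j(s_1(m))\,u_j,$$
where the $L_j$ are the Lagrange polynomials for $dm$ distinct points of $[-1,1]$. Thus $s(m)$ can select any component of $u$.

In (1), the contributions of times before $m$ to $z(m),\dots,z(m+\Delta)$ form a continuous map $P(u)\in\mathbb R^{k(\Delta+1)}$. If $k(\Delta+1)<dm$, the Borsuk–Ulam theorem gives $u$ with $\|u\|=1$ and $P(u)=P(-u)$. Continue both inputs in the same way, selecting a component with $|u_j|=1$. By induction on time, the two network outputs agree at $m+\Delta$. The target values are $1$ and $-1$, so (2) fails for $\epsilon\le1$.

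If $k<d$, use the same argument with $m=1$ and $P(u)=w(0)\in\mathbb R^k$. This suffices because $\mathcal G_1\subset\mathcal G_m$. ∎

The upper bound is proved in the next three sections.

### 2.3. A Separation Property

Let $X$ be a compact metric space. Suppose that each port of our graph carries a continuous function $X\to[-1,1]$, called its *symbol*, and that
$$\text{two distinct points of }X\text{ have equal symbols at no more than half of the ports.}\tag{4}$$
Let $x_v\in[-1,1]^{2r}$ be the list of $r$ pairs whose $i$th pair consists of the symbols of $x$ at $(v,i)$ and at its partner. For $A\subset V$ write $x_A=(x_v)_{v\in A}$. Given a continuous $\varphi$ on $[-1,1]^{2r}$, define the *summary*
$$\xi(x)=(\varphi(x_v))_{v\in V}.$$

For a Borel probability measure $\mu$ on $X$, let $\mu_A^x$ be its conditional measure given $(\xi(x),x_A)$, and put
$$\pi(B\mid A)=\mu_A^x\{x':x'_B=x_B\}.$$
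This is a function of $x$. By (4), $\pi(V\mid A)=\mu_A^x\{x\}$. Probabilities and expectations below include the choice of $x$ according to $\mu$.

**Lemma 1:** Let $\delta,\eta\in(0,1)$. One can choose the graphs of Section 2.1, of a fixed degree $r\ge1/\delta$, and a continuous $\varphi:[-1,1]^{2r}\to\mathbb R^{\lceil\delta r\rceil}$ so that
$$\mathbb E\,\pi(V\mid A_v\cup A_{v_i})>1-\eta$$
for all sufficiently large $V$, all $X$ and symbols satisfying (4), and all $\mu$.

The map $\varphi$ is supplied by the next lemma. Write points of $U=[-1,1]^{2r}$ as $u=(u_1,\dots,u_r)$, with $u_i\in[-1,1]^2$.

**Lemma 2:** For $1\le a\le r$ there is a continuous $\varphi:U\to\mathbb R^a$ such that, for each $\epsilon>0$, there are Borel sets $E_1,\dots,E_r\subset U$ with these properties:

(a) Each point of $U$ lies in at least $a/16$ of the $E_i$.

(b) Each subset of $E_i$ on which $\varphi$ and $u_i$ are constant is covered by $21$ sets of diameter at most $\epsilon$.

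*Proof:* By Baire's theorem it suffices to show, for fixed $\epsilon$, that the maps admitting such sets contain a dense open subset of $C(U,\mathbb R^a)$.

Let $\psi:U\to\mathbb R^a$ be Lipschitz with constant $\Lambda/2>0$. Let $0<\rho\le\epsilon/14$, and let $Y$ be a finite $\rho$-net in $U$. Let $\ell$ range over the $4r$ linear forms equal to $\pm\Lambda$ times a coordinate. Four of them belong to each index $i$. For $1\le j\le a$ and $y\in Y$, choose numbers $t(j,y,\ell)$ within $\Lambda\rho$ of $\psi_j(y)-\ell(y)$, linearly independent over $\mathbb Q$. Put
$$g_j(u)=\min_{y\in Y}\max_\ell\,\{\ell(u)+t(j,y,\ell)\}.$$
The inner maximum is within $\Lambda\rho$ of $\psi_j(y)+\Lambda\|u-y\|$. That quantity exceeds $\psi_j(u)$ by between $\frac12\Lambda\|u-y\|$ and $\frac32\Lambda\|u-y\|$. Hence $\|g-\psi\|\le\frac52\Lambda\rho$, and every minimizing $y$ satisfies $\|u-y\|\le7\rho$. In particular, the maps $g$ so obtained are dense.

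Choose $\tau>0$ so that every signed sum of $p\ge1$ distinct numbers $t(j,y,\ell)$ has modulus greater than $p\tau$. We show that any $\varphi$ with $\|\varphi-g\|<\tau$ admits the required sets.

Call a triple $(j,y,\ell)$ a *hit* at $u$ if
$$|\varphi_j(u)-\ell(u)-t(j,y,\ell)|<\tau,$$
and a *true hit* if also $\|u-y\|\le7\rho$. Every $u$ has a true hit for each $j$. Regard a hit as an edge joining a node with value $\varphi_j(u)$ to a node with value $\ell(u)$. Edges coming from distinct triples cannot form a cycle, since the alternating sum around it would contradict the choice of $\tau$.

Let $E_0$ be the set of $u$ at which one can choose a true hit for each $j$ using at most $a/2$ different forms. Suppose $u,u'\in E_0$ satisfy $\varphi(u)=\varphi(u')$ and $\|u-u'\|>14\rho$. Their chosen triples are distinct. They give $2a$ edges on at most $2a$ nodes, namely $a$ common nodes and at most $a/2$ form nodes for each point. This forces a cycle. Thus each level set of $\varphi$ in $E_0$ has diameter at most $14\rho$.

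Let $E_i$ consist of $E_0$ and all $u$ having a true hit whose form belongs to $i$ and occurs in at most five hits at $u$. The values $\varphi(u)$ and $u_i$ determine all hits of the four forms belonging to $i$. They therefore confine a point of $E_i\setminus E_0$ to $20$ balls of radius $7\rho$. This proves (b).

Property (a) is clear on $E_0$. At any other point, choose a true hit for each $j$, and let $p>a/2$ be the number of forms used. All the hits of these forms make a forest, so they number fewer than $a+p<3p$. More than $p/2>a/4$ of the forms therefore occur in at most five hits. They belong to more than $a/16$ indices $i$. ∎

*Proof of Lemma 1:* Take $\varphi$ from Lemma 2 with $a=\lceil\delta r\rceil$, and put $\beta=\delta/32$. All constants below are independent of $r$, $V$, $X$ and $\mu$. We choose $\lambda$, and with it $r$, last.

We use three facts about conditioning. First, for almost every $x$ with $\pi(B\mid A)>0$, the measure $\mu^x_{A\cup B}$ is the normalized restriction of $\mu_A^x$ to $\{x'_B=x_B\}$. Hence, almost everywhere,
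$$\pi(B\cup B'\mid A)=\pi(B\mid A)\,\pi(B'\mid A\cup B).\tag{5}$$

Second, for $\sigma>0$,
$$\mathbb P\{\pi(B\mid A\cup A')<\sigma\,\pi(B\mid A)\}\le\sigma.\tag{6}$$
To see this, condition on $(\xi,x_A)$, and consider an atom of $x_B$ of mass $p$. If $q$ is its probability after further conditioning on $x_{A'}$, its contribution to (6) is $\mathbb E[q\,1_{q<\sigma p}]\le\sigma p$. Now sum over the atoms. In particular, almost everywhere, positivity of $\pi(B\mid A)$ survives enlargement of $A$.

Third, fix $x$, and let $h_A$ be the square root of the density of $\mu_A^x$ with respect to $\sum_{A'}\mu_{A'}^x$. It is a unit vector in $L^2$, and we take it to vanish outside $\{x'_A=x_A\}$. The first fact gives
$$h_Ah_B=\sqrt{\pi(A\mid B)\pi(B\mid A)}\;h_{A\cup B}^2,\qquad
\langle h_A,h_B\rangle=\sqrt{\pi(A\mid B)\pi(B\mid A)}.\tag{7}$$

*Step 1. For each $\eta_1>0$ there is $t>0$ such that, if $\lambda$ is small enough and $v,w$ are independent vertices,*
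$$\mathbb P\{\pi(w\mid A_v)<t\}\le\eta_1.\tag{8}$$

Let $\theta\in(0,1)$. Call a port $(w,i)$ *strong* if $\pi(w\mid w_i)\ge\theta$. For $\epsilon>0$, put
$$\pi_i^\epsilon=\mu^x_{w_i}\{x':\|x'_w-x_w\|\le\epsilon\}.$$
Conditioning on $(\xi,x_{w_i})$ fixes $\varphi(x_w)$ and the $i$th pair of $x_w$. Lemma 2(b) therefore gives $\mathbb P\{x_w\in E_i,\ \pi_i^\epsilon<\theta\}\le21\theta$. Each $x_w$ lies in at least $2\beta r$ of the $E_i$. Apply Markov's inequality and let $\epsilon$ decrease to zero. We obtain
$$\mathbb P\{w\text{ has fewer than }\beta r\text{ strong ports}\}\le21\theta/\beta.\tag{9}$$

By (5) and (6), the relation $\pi(w\mid w')>0$ is a preorder for almost every $x$. Order its equivalence classes so that, when $\pi(w\mid w')>0$, the class of $w'$ comes no later than that of $w$. Within a class $\Gamma$, order the vertices by decreasing $\pi(\Gamma\mid w)$. These numbers are positive by (5) and (6), and
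$$\frac{\pi(\Gamma\mid w)}{\pi(\Gamma\mid w')}=\frac{\pi(w'\mid w)}{\pi(w\mid w')}.$$
Break all ties by a fixed rule. If $(w,i)$ is strong and $w_i$ comes after $w$, then the two vertices lie in the same class and $\pi(w_i\mid w)\ge\theta$. Thus $\langle h_w,h_{w_i}\rangle\ge\theta$.

Cut the order into $J=\lceil8/\beta\rceil$ intervals, each with at most $\beta|V|/4$ vertices. Apply (3) to their indicator functions and sum. At most a fraction $16\lambda^2/\beta^2$ of the vertices have more than $\beta r/2$ ports leading into their own interval. Apart from these vertices and those in (9), each $w$ is of at least one of two types:

- Type I: at least $\beta r/4$ strong ports lead to later vertices.
- Type II: at least $\beta r/4$ strong ports lead to earlier intervals.

Put $\gamma=\beta\theta/16$, and let $\sigma\in(0,1)$. For $w$ of Type I we have $\langle h_w,\tilde h_w\rangle\ge4\gamma$. By (3), $\|\tilde h_v-\tilde h_w\|\le2\gamma$ except with probability at most $\lambda^2/\gamma^2$. When this holds, $\langle h_w,\tilde h_v\rangle\ge2\gamma$. At least a fraction $\gamma$ of the ports of $v$ then satisfy $\langle h_w,h_{v_i}\rangle\ge\gamma$, and hence $\pi(w\mid v_i)\ge\gamma^2$. By (6) and Markov's inequality,
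$$\mathbb P\{w\text{ is of Type I},\ \pi(w\mid A_v)<\sigma\gamma^2\}\le\lambda^2/\gamma^2+\sigma/\gamma.$$

Let $t_j=\gamma^2(\sigma\theta)^j$. Let $e_j$ be the probability that $w$ lies in the first $j$ intervals and $\pi(w\mid A_v)<t_j$, so that $e_0=0$. Suppose such a $w$ is of Type II. By (5), each of its strong ports leading to an earlier interval satisfies
$$\pi(w_i\mid A_v)<t_{j-1}\quad\text{or}\quad\pi(w\mid A_v\cup\{w_i\})<\sigma\,\pi(w\mid w_i).$$
Since $w_i$ is uniformly distributed, (6) and Markov's inequality give
$$e_j\le\frac4\beta(e_{j-1}+\sigma)+\frac{21\theta}\beta+\frac{16\lambda^2}{\beta^2}+\frac{\lambda^2}{\gamma^2}+\frac\sigma\gamma.$$
As $J$ depends only on $\beta$, choosing $\theta$, then $\sigma$, then $\lambda$ small gives $e_J\le\eta_1$. This is (8) with $t=t_J$.

*Step 2. For each $\eta_2>0$ there is $t'>0$ such that, if $\lambda$ is small enough,*
$$\mathbb P\{\pi(V\mid A_v)<t'\}\le\eta_2.\tag{10}$$

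Fix $v$ and one conditional measure $\nu=\mu_{A_v}^x$. Under $\nu$, let $Y_w$ equal $x_w$ if that value has probability at least $t$, and let $Y_w=*$ otherwise. Each $Y_w$ has at most $H=1+1/t$ values. Let $\nu_*$ be the average over $w$ of $\nu\{Y_w=*\}$. By (8), $\mathbb E\nu_*\le\eta_1$.

For independent vertices $w,w^1,\dots,w^p$, the mutual information $I(Y_w;Y_{w^1},\dots,Y_{w^p})$ is at most $\log H$. By the chain rule there is a set $\Sigma$ of fewer than $p$ vertices with
$$\mathbb E_{w,w'}\,I(Y_w;Y_{w'}\mid Y_\Sigma)\le(\log H)/p.$$

Condition on $Y_\Sigma$, obtaining a measure $\nu'$. Let $D(w,w')$ be the $\ell^1$ distance between the joint law of $(Y_w,Y_{w'})$ and the product of its marginals. Let $\chi_{w,b}\in L^2(\nu')$ be the centered indicator of $\{Y_w=b\}$, and put $T_w=\sum_b\chi_{w,b}\otimes\chi_{w,b}$. Then $\|T_w\|\le1$, and $\langle T_w,T_{w'}\rangle$ is the squared $\ell^2$ distance between the same two laws. Thus
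$$D^2/H^2\le\langle T_w,T_{w'}\rangle\le D^2.$$
Use Pinsker's inequality $D^2\le2I$ and (3), and average over $Y_\Sigma$. The result is
$$\mathbb E\,D(w,w_i)\le\zeta:=H\sqrt{2(\log H)/p+\lambda}.$$

Let $x,x'$ be independent samples from $\nu'$. Unless one of them is $*$, the lists $Y_w(x)$ and $Y_{w_i}(x)$ give the same symbol to the port $(w,i)$. Replacing the second list by $Y_{w_i}(x')$ changes the probability of this agreement by at most $D(w,w_i)$. On average, therefore, $x$ and $x'$ have different symbols at a fraction at most $2\nu_*+\zeta$ of the ports. By (4),
$$\mathbb E\,[1-\nu'\{x\}]=\mathbb P\{x\ne x'\}\le4\nu_*+2\zeta.$$
For each of the at most $H^p$ values of $Y_\Sigma$, at most one point has $\nu'$-mass greater than $1/2$. Hence
$$\nu\{x:\nu\{x\}<t'\}\le8\nu_*+4\zeta+H^pt'.$$
Average over $v$ and $\nu$. Choosing $\eta_1$, then $p$, then $t'$ and $\lambda$, gives (10).

*Step 3.* Fix $x$, and let $g_v$ be $h_{A_v}$ with its value at the point $x$ changed to zero. For $x'\ne x$, the set $W=\{w:x'_w=x_w\}$ contains at most half of the vertices. By (3), the inclusion $A_v\subset W$ holds for at most a fraction $4\lambda^2$ of the $v$. Only these $v$ can have $g_v(x')\ne0$. The Cauchy–Schwarz inequality, applied pointwise in $x'$, gives $\|\bar g\|^2\le4\lambda^2$. So $\mathbb E\langle g_v,g_{v_i}\rangle\le5\lambda$, by (3).

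If $\pi(V\mid A_v)$ and $\pi(V\mid A_{v_i})$ are both at least $t'$, then (7) gives
$$\langle g_v,g_{v_i}\rangle\ge t'\,[1-\pi(V\mid A_v\cup A_{v_i})].$$
Therefore $\mathbb E[1-\pi(V\mid A_v\cup A_{v_i})]\le2\eta_2+5\lambda/t'$, which can be made less than $\eta$. ∎

### 2.4. Programs of Linear Length

We begin with the classical grid construction of [10], [11].

**Lemma 3:** Given a cube in $\mathbb R^a$, an integer $b\ge1$, and $\epsilon>0$, there are continuous real functions $\kappa_j$ and $\omega_j\in[0,1]$ on the cube, and continuous maps $D_j:\mathbb R\to\mathbb R^a$, for $1\le j\le b$, such that:

(a) If $\omega_j(u)>0$, then $\|D_j(\kappa_j(u))-u\|\le\epsilon$.

(b) For each $u$, $\omega_j(u)=1$ for all but at most $a$ indices $j$.

*Proof:* Take $b$ translated coordinate grids of mesh $\epsilon$ with no common hyperplanes. Surround the hyperplanes by open slabs, thin enough that parallel slabs remain disjoint when doubled in width. Let $\kappa_j$ take distinct integer values on the closed cells left by the $j$th grid, and let $D_j$ return a point of the corresponding cell. Let $\omega_j$ be zero on that grid's slabs and one outside the doubled slabs. Each coordinate of $u$ lies in a doubled slab for at most one $j$. ∎

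A *program* creates vectors by instructions of two kinds.

**(L)** The $q$th entry of the new vector is a continuous function, possibly depending on $q$, of the entries numbered $\sigma_1(q),\dots,\sigma_b(q)$ in $b$ existing vectors. The $\sigma_j$ are nondecreasing partial maps, and undefined operands are omitted.

**(V)** From $(x_j)_{j\ge0}$, form a prescribed number of the entries $\sum_j4^{qj}x_j$, $q=0,1,\dots$.

The *length* of a program is the sum, over its instructions, of the lengths of the vectors involved. From now on, "bounded" refers to absolute constants when applied to counts.

**Lemma 4:** Every continuous map $F$ from a compact set $X\subset\mathbb R^M$ to $\mathbb R^M$ can be uniformly approximated arbitrarily well by a program consisting of:

- boundedly many instructions, with $b$ bounded and with vectors of length $O(M)$;
- at most two calls to programs of the same kind for $M'=\lfloor M/4\rfloor$.

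In particular, the total length is $O(M)$.

*Proof:* For bounded $M$, one instruction (L) suffices. Otherwise we use induction. Fix $r$ and $\varphi$ from Lemma 1 with $\delta=1/4000$ and $\eta=1/400$. Take $|V|=\lceil2M/r\rceil$, so that the number $Q$ of ports satisfies $2M\le Q\le3M$. Number the ports lexicographically by $q=0,\dots,Q-1$, and put $t_q=4^q$.

As symbols use $\sum_jx_jt_q^j$, scaled into $[-1,1]$. A nonzero polynomial of degree less than $M$ has fewer than $M$ roots, so (4) holds. The summary $\xi$ has at most $6\delta M$ entries.

Let $p=\lfloor M/16\rfloor$, and let $\mathbf H$ be the $2p\times Q$ matrix $(t_q^j)_{0\le j<2p,\,q}$. Any $2p$ of its columns are independent. We can therefore extend $F(x)$ linearly to a vector $c(x)\in\mathbb R^Q$, with first $M$ entries $F(x)$, such that $\mathbf Hc(x)=0$. Put $B=\max_x\|c(x)\|$.

*Estimating most entries.* We claim that, for any $\epsilon_1>0$, one can compute $c'(x)$ with $\|c'(x)\|\le B$ such that, for every $x$, all but at most $p$ entries are within $\epsilon_1$ of those of $c(x)$.

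For the port $q=(v,i)$, let $\gamma_q(x)=(\xi(x),x_{A_v\cup A_{v_i}})$. Partition $X$ into finitely many nonempty Borel sets $X_\alpha$ of diameter at most $\rho$, and choose $x^\alpha\in X_\alpha$. Let $\chi_\alpha:X\to[0,1]$ be continuous, one on $X_\alpha$, and zero at distance at least $2\rho$ from $x^\alpha$. As the maps $P_q$ range over continuous maps into the probability vectors indexed by $\alpha$, the functions
$$x\mapsto\frac1Q\sum_q\sum_\alpha P_{q,\alpha}(\gamma_q(x))\,\chi_\alpha(x)\tag{11}$$
form a convex subset of $C(X)$.

For any probability measure $\mu$, one of these functions has integral greater than $1-\eta$. Indeed, by Lemma 1 this holds for the Borel choice $P_{q,\alpha}=\mu(X_\alpha\mid\gamma_q)$, and that choice can be approximated in $L^1$ by continuous ones.

It follows that some function (11) exceeds $1-\eta$ everywhere. Otherwise the Hahn–Banach theorem would separate the convex set from the open set of functions greater than $1-\eta$. The separating functional would be positive, and would give a probability measure contradicting the preceding paragraph.

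Fix these $P_q$. For each $x$, at all but $3\eta Q\le M/40$ ports, $P_q$ gives mass greater than $2/3$ to points $x^\alpha$ within $2\rho$ of $x$. At port $q$, take the distribution of $c_q(x^\alpha)$ under $P_q$ and average its quantile function over $[1/3,2/3]$. This is a continuous function of $\gamma_q$, bounded by $B$. For small $\rho$ it is within $\epsilon_1/2$ of $c_q(x)$ at the ports just described.

The ports still need access to $\xi$. Use the first recursive call to compute the functions $\kappa_1(\xi),\dots,\kappa_{M'}(\xi)$ of Lemma 3, padding its input with zeros. At port $q$, replace $\xi$ by $D_j(\kappa_j(\xi))$, where $j=\lceil(q+1)M'/Q\rceil$. Each $j$ serves at most $15$ ports. For a fine enough grid, this replacement spoils at most $90\delta M\le M/40$ more ports. Since $M/20\le p$ for large $M$, the claim follows.

By the monotonicity property of the graph, $\xi$ and $c'$ are each formed by an instruction (L) with bounded $b$.

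*Correcting the remaining entries.* Let $\mathcal E$ be the compact set of vectors in $\mathbb R^Q$ with at most $p$ nonzero entries and norm at most $2B$. The matrix $\mathbf H$ is injective on $\mathcal E$, so $e\in\mathcal E$ depends continuously on $\mathbf He$.

Given $\epsilon>0$, choose finitely many $e^\alpha\in\mathcal E$ and a continuous partition of unity $\theta_\alpha$ on $\mathcal E$, with $\theta_\alpha(e)>0$ only if $\|e-e^\alpha\|<\epsilon$. Let $R_\alpha$ be a polynomial of degree less than $p$ with $R_\alpha(t_q)=e_q^\alpha$ on the support of $e^\alpha$. For $\Lambda>0$, put
$$R(t)=\sum_\alpha\theta_\alpha(e)R_\alpha(t),\qquad 
Z(t)=\Lambda\sum_\alpha\theta_\alpha(e)\prod_{q\in\operatorname{supp}e^\alpha}(t-t_q)^2,\qquad
\hat e_q=\frac{R(t_q)}{1+|Z(t_q)|}.$$

Fix $q$, and let $\omega$ be the sum of the $\theta_\alpha(e)$ for which $e^\alpha_q=0$. If $\omega=0$, then $Z(t_q)=0$ and $|\hat e_q-e_q|<\epsilon$. If $\omega>0$, then
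$$|e_q|<\epsilon,\qquad |R(t_q)|\le2\epsilon+B'\omega,\qquad Z(t_q)\ge\Lambda\omega,$$
where $B'=\max_{\alpha,q}|R_\alpha(t_q)|$. For $\Lambda\ge B'/\epsilon$ we obtain $\|\hat e-e\|\le4\epsilon$.

The $3p+1\le M'$ coefficients of $R$ and $Z$ are continuous functions of $\mathbf He$. Form $\mathbf Hc'$ by (V), and use the second recursive call to apply these coefficient functions to it. Evaluate $R$ and $Z$ by (V), and output the first $M$ entries of $c'-\hat e$.

If $c'=c+e$ with $e\in\mathcal E$, the output is within $4\epsilon$ of $F(x)$. The actual $c'$ is within $\epsilon_1$ of such a vector. The correction map is continuous and does not depend on $\epsilon_1$. Choosing $\epsilon_1$ small, and making both recursive calls accurate enough, gives error less than $5\epsilon$.

Finally, the length satisfies $T(M)\le2T(\lfloor M/4\rfloor)+O(M)$, so $T(M)=O(M)$. ∎

### 2.5. Realization by Linear Filters

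A *clocked network* has the form (1), with $N$ replaced by an eventually periodic sequence $N_n$ of continuous maps that need not vanish at zero. We permit several outputs. The clock will be removed at the end. For a given $L$, *frame* $j$ is the set of times $jL,\dots,jL+L-1$.

**Lemma 5:** There are absolute positive integers $k_0,c_0$ with the following property. Let $L\ge1$ and $\epsilon>0$, and let $F$ map a compact set $X\subset\mathbb R^{8L}$ continuously into $\mathbb R^{8L}$. Then there is a clocked network with eight inputs, eight outputs and at most $k_0$ filters whose output in frame $j+c_0$ is a fixed continuous function of its input in frame $j$. On $X$, that function is within $\epsilon$ of $F$.

*Proof:* The program of Lemma 4 can be run in $O(L)$ steps on boundedly many stacks of real numbers, using a device for (V). In one step we pop some stacks, apply a continuous map, and push onto other stacks. Each named vector is kept on top of its own stack, and recursive calls work above it. An instruction (L) is executed by copying its operands to scratch stacks and scanning them. This takes linear time because its index maps are nondecreasing. The schedule does not depend on the data.

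Include $L$ initial steps to read a frame and $L$ final steps to emit one, and leave all stacks empty. Insert idle steps so that the run lasts exactly $T=(c_0+1)L$ steps. Let $R$ be a large parameter.

*One filter realizes a stack.* Use $a(p)=R^{p^2}$ for $1\le p\le T$. Identify an item by its push time $u$, and denote its pop time by $v(u)$. To push $x_u$, feed $R^{\alpha_u}x_u$ into the filter; at other times feed zero. Its output at time $t$ is
$$\sum_{u<t}R^{\phi_u(t)}x_u,\qquad \phi_u(t)=\alpha_u+(t-u)^2.$$
Introduce a fictitious bottom item $-1$, of value zero, which is never popped, and put $\alpha_{-1}=0$. If $u$ is pushed directly onto $u'$, call $u'$ its parent. The function $\phi_u-\phi_{u'}$ is affine and strictly decreasing. Choose $\alpha_u$ so that it vanishes at $v(u)+\frac12$.

At time $v(u)$, each real item still on the stack has a larger exponent than its parent. Each item already popped has a smaller exponent than its parent. Following parents shows that $\phi_u(v(u))$ is strictly the largest exponent in the sum. Dividing the output by $R^{\phi_u(v(u))}$ therefore returns $x_u$ with an error tending to zero as $R\to\infty$, uniformly for bounded data.

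*One filter realizes every instruction (V).* Use $a(p)=2^{-p^2}$ for $1\le p\le T$. Suppose the $h$th such instruction starts at time $t$ and has input $x_0,\dots,x_{b-1}$. At time $t+j$, feed in $R^h2^{j^2}4^{-bj}x_j$. The contribution of these values to the output at time $t+b+q$ is
$$R^h2^{-(b+q)^2}\sum_j4^{qj}x_j.$$
Earlier instructions contribute $O(R^{h-1})$. Rescaling gives the required entry in the limit $R\to\infty$.

By induction over the steps, the simulated run converges to the program uniformly on $X$. Follow each run by $T$ steps of zero filter input, which clear the filters exactly. Use $2(c_0+1)$ copies of this machine, started in successive frames. Together they process every frame. ∎

*Proof of the upper bound in Theorem 1:* If $\Delta<2c_0$, use $dm$ pure delays to evaluate $f$, and at most one more to delay the result. This meets the stated bound. Otherwise put $L=\lfloor\Delta/(2c_0)\rfloor$, so that $\Delta+1\le4c_0L$.

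*A clocked approximant.* The vector $Y\in\mathbb R^L$ of target outputs in one frame is a continuous function of
$$D=d(\lceil m/L\rceil+1)$$
input *columns*. Each column is one component of $s$ over the current frame or an earlier one. Fewer than $D$ pure delays make the columns available in parallel. A memoryless Vandermonde map forms $2D$ coded columns, any $D$ of which determine the original columns linearly.

Apply Lemma 5 to each coded column to compute the $4L$ pairs $(\kappa_j,\omega_j)$ of Lemma 3. Emit four pairs in each time slot. For the moment, treat these computations as exact.

A column *fails* in a slot if none of its four weights equals one. Each column fails in at most $L/4$ slots, so there are at most $DL/2$ failures in all. Consequently, in at least half the slots, at least $D$ columns do not fail.

In slot $j$, let $\gamma$ range over all choices of $D$ distinct columns with one of the four pairs for each. Let $\Omega_\gamma$ be the product of the chosen weights. Decode these columns, solve for the original columns, and evaluate the target outputs, obtaining $Y_\gamma$. For any $\epsilon_1>0$, fine enough grids ensure that $\|Y_\gamma-Y\|\le\epsilon_1$ whenever $\Omega_\gamma>0$. Set
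$$\bar\omega_j=\frac{\sum_\gamma\Omega_\gamma}{\max\{1,\sum_\gamma\Omega_\gamma\}},\qquad
\bar Y_j=\frac{\sum_\gamma\Omega_\gamma Y_\gamma}{\max\{1,\sum_\gamma\Omega_\gamma\}}.$$
These are continuous memoryless operations. We have $\|\bar Y_j-\bar\omega_jY\|\le\epsilon_1$, and $\bar\omega_j=1$ in at least half the slots.

Divide a $2L\times L$ Vandermonde matrix with distinct nodes into blocks $B_j$ of two rows. In slot $j$, send the three numbers $(\bar\omega_j,B_j\bar Y_j)$ to one more network from Lemma 5. It computes
$$\Big(\sum_j\bar\omega_jB_j^{\mathsf T}B_j\Big)^{-1}\sum_jB_j^{\mathsf T}B_j\bar Y_j.$$
Any $L$ rows are independent, so the inverse is bounded by a constant depending only on $L$. The result is therefore arbitrarily close to $Y$ when $\epsilon_1$ is small. This remains true when the networks of Lemma 5 replace the exact computations.

The delay is $2c_0L\le\Delta$, and at most one pure delay makes it exactly $\Delta$. Set the output to zero for $n<\Delta$. We have a clocked network satisfying (2) with
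$$k\le D+(2D+1)k_0+1=O\Big(d+\frac{dm}{\Delta+1}\Big).$$
Its signals are uniformly bounded, since each machine is cleared after every run. By clipping, we may take the maps $N_n$ to be bounded.

*Removal of the clock.* Choose $\rho>0$ so that changing the arguments of $f$ by at most $\rho$ changes its value by at most $\epsilon$. Using one unit delay, form the nondecreasing signal
$$e(n)=\min\{3,\ 2e(n-1)+3\|s(n)\|/\rho\}.$$
If $e(n)<3$, every input sample up to time $n$ has norm less than $\rho$. For $\alpha\in\{1,3/2\}$, put
$$b_\alpha(n)=b_\alpha(n-1)+\max\{0,\min\{\alpha-e(n-1),\ e(n)-\alpha\}\}.$$
This signal changes at most once, when $e$ jumps strictly across $\alpha$. If $e(n)=3$, then $b_\alpha(n)$ is the distance from $\alpha$ to $\{e(-1),\dots,e(n)\}$. Since $e$ at least doubles until it reaches $3$, it cannot visit both $(0.9,1.1)$ and $(1.4,1.6)$. Hence
$$e(n)=3\quad\Longrightarrow\quad b_1(n)+b_{3/2}(n)\ge1/10.\tag{12}$$

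For each $\alpha$, we start a copy of the clocked network when $b=b_\alpha$ becomes positive, with all its signals multiplied by $b$. Number the finitely many clock states $0,1,\dots$, with initial state $0$. Interpolate the successor map by a bounded continuous function $\nu$, and interpolate the maps $N_n$ by a bounded continuous function $\Phi(j,s,z)$. Set
$$u(n)=b(n-1)\,\nu\Big(\frac{u(n-1)}{b(n-1)}\Big),\qquad
(w(n),y_\alpha(n))=b(n)\,\Phi\Big(\frac{u(n)}{b(n)},\,s(n),\,\frac{z(n)}{b(n)}\Big).$$
Each expression is defined to be zero when its factor $b$ is nonpositive. Both are continuous because $\nu$ and $\Phi$ are bounded.

Once the copy has started, $u/b$ is its clock state. By linearity of the filters, $y_\alpha/b$ is the output of the clocked network started at that time. The samples it has missed have norm less than $\rho$. Thus $y_\alpha(n)/b_\alpha(n)$ is within $2\epsilon$ of $(Gs)(n-\Delta)$.

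Finally put
$$y=\frac{y_1+y_{3/2}}{\max\{1/10,\ b_1+b_{3/2}\}}.$$
If $e(n)=3$, then by (12) this is a convex combination of the two estimates. If $e(n)<3$, it is a convex combination of the available estimates and zero, and $|(Gs)(n-\Delta)|\le\epsilon$. In either case the error is at most $2\epsilon$.

The resulting memoryless map is continuous, independent of time, and zero at the origin. The network has $2k+5$ filters. Since $\epsilon$ was arbitrary, the proof is complete. ∎

### 2.6. Comments

Delay alone does not help the classical structure. Suppose that the output is a memoryless function of $k$ filters of the form $\phi\big(\sum_p\psi_p(s(n-p))\big)$, with continuous $\phi$ and $\psi_p$. This includes linear filters and the family $H_0$ of [1]. In the lower-bound argument, $y(m+\Delta)$ then depends on $u$ through only $k$ continuous functions. Hence $k\ge dm$ for every $\Delta$. The map used in that argument is a doubly-finite Volterra series, so all our lower bounds already hold for such series.

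At zero delay the answer is exact: $K(d,m,0)=dm$, attained by the tapped delay line.

The theorems count filters. They do not reduce the state dimension: our impulse responses have length $O(m+\Delta)$. The constant $c$ supplied by the proof is very large, the gains are enormous, and no robustness to noise is claimed. In particular, we have not shown that $N$ can be replaced inside the loop by a polynomial or a sigmoidal network, as it can in the feedforward structure of [1].

Our networks retain the phase of an internally started clock. Their output stays uniformly close to that of the delayed target, but their internal state does not have fading memory. Whether a bounded number of linear filters suffices when the internal state must also forget the past, or when feedback is forbidden, is not settled here.
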